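# Deep Convolutional Networks as Pooled Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

With infinitely many channels, a convolutional neural network (CNN) without pooling is a Gaussian process (GP) whose kernel cannot detect weight sharing, is not translation invariant, and degenerates with depth. We show that all three defects come from sending the number of channels to infinity first. Let the depth $L$ and the number of channels $C$ of a ReLU CNN grow together. For $L^{2/3}\ll C\ll L^2$, which includes $C\propto L$, the output converges, up to a random gain and offset, to a different GP. Its kernel is explicit and compares all pairs of patches. With circular padding it is translation invariant and universal for invariant functions, although the network has no pooling layer. This kernel governs exact Bayesian prediction over a still larger range: the infinite-channel kernel takes over only when $C$ reaches order $L^3$.

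## 1 Introduction

CNNs owe much of their success to applying the same filters at every position of an image. GPs allow exact Bayesian inference. Garriga-Alonso, Rasmussen and Aitchison (2019) sought to combine these advantages. They showed that a CNN with infinitely many channels is a GP, and that its kernel, the *ConvNet kernel*, is cheap because it only compares patches at corresponding positions.

This economy has a price. Novak et al. (2019) observed that the kernel is unchanged if every position has its own independent filters, so weight sharing has disappeared. Depth does not restore it: the kernel tends to a constant, and deep CNNs without pooling behave much like dense networks (Xiao et al., 2020). Invariance can be put back by hand, with a pooling layer or correlated weights (Garriga-Alonso and van der Wilk, 2021). This leaves two questions about the unmodified network. How many channels does a deep CNN need before it predicts like its GP? And what does its prior encode when it has fewer?

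We answer both for ReLU networks on images of fixed size. The last hidden representation of an image has a direction and a length. In the ConvNet kernel the lengths are deterministic. The directions of two images merge at rate $1/L$, and only a term of order $1/L^3$ in the kernel remembers which images they were. In a finite network, each layer also multiplies the length by a random factor, which depends on the image through the energy of the filter responses *summed over all positions*. Later layers do not erase these factors. They contribute a term of order $1/C$ to the covariance at every depth, so a sufficiently deep CNN pools by itself.

We compute the resulting *pooled kernel* and prove the following picture, for a suitably rescaled output with a free bias.

| Channels | Limiting prior | Bayesian predictions |
|---|---|---|
| $C\gg L^3$ | white noise | those of the ConvNet GP |
| $L^2\ll C\ll L^3$ | white noise | nearest class mean under the pooled kernel |
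| $L^{2/3}\ll C\ll L^2$ | pooled GP | GP regression with the pooled kernel |

In particular, a small ratio of depth to channels does not make a Bayesian CNN classify like its infinite-channel limit.

## 2 GP behaviour in a deep CNN

### 2.1 A convolutional network prior

Let $\Lambda$ be a finite set of positions. Each $\mu\in\Lambda$ has a finite set $\mathcal T_\mu$ of filter taps, and tap $q$ reads a position denoted $\mu+q$. Positions with a tap in common share its weights. There are three main examples.

- In a *circular CNN*, $\Lambda$ is a product of cyclic groups and every $\mathcal T_\mu$ is the same set of offsets, such as a $3\times3$ square.
- In a *zero-padded CNN*, offsets that leave the image are dropped.
- A *locally connected network* (LCN) has the connections of a circular CNN, but the sets $\mathcal T_\mu$ are disjoint.

We assume that the matrix counting the taps from $\mu$ to $\nu$ is irreducible and has positive diagonal. Let $\lambda$ be its Perron eigenvalue and let $P$ be the matrix divided by $\lambda$. Choose positive vectors with $pP=p$, $Pr=r$ and $\sum_\mu p_\mu=p\cdot r=1$. For arrays with a vector at each position, put $\|h\|^2=\sum_\mu p_\mu|h_\mu|^2$. Images lie in $\mathbb S=\{X:\|X\|=1\}$.

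With $\phi(x)=\max(x,0)$ and $h^0=X$, the network is

$$
a^\ell_{i,\mu}=\frac1{\sqrt\lambda}\sum_{q\in\mathcal T_\mu}\langle U^\ell_{i,q},h^{\ell-1}_{\mu+q}\rangle,\qquad
h^\ell_{i,\mu}=\sqrt{\tfrac2C}\,\phi(a^\ell_{i,\mu}),\qquad
f(X)=\sum_\mu\sqrt{p_\mu}\,\langle U^{L+1}_\mu,h^L_\mu\rangle, \tag{1}
$$

for $i\le C$ and $\ell\le L$. All weights are independent standard Gaussians. For a circular CNN, $p$ is uniform and the last layer is an ordinary dense layer. This is the prior of Garriga-Alonso et al. (2019) with stride one and no biases. Other weight variances would only multiply $f$ by a constant.

When $C=\infty$, one channel of layer $\ell$ is a centred Gaussian field $g^\ell_\mu(X)$ with covariance

$$
K^\ell_{\mu\nu}(X,X')=\frac1\lambda\sum_{q\in\mathcal T_\mu\cap\mathcal T_\nu}H^{\ell-1}_{\mu+q,\nu+q},\qquad
H^\ell_{\mu\nu}=2\,\mathbb E\big[\phi(g^\ell_\mu(X))\phi(g^\ell_\nu(X'))\big], \tag{2}
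$$

where $H^0_{\mu\nu}=\langle X_\mu,X'_\nu\rangle$. The ConvNet kernel is $K_L=\sum_\mu p_\mu H^L_{\mu\mu}$. It depends on the architecture only through $P$, so it is the same for a circular CNN and its LCN. For $C=\infty$ we interpret $h^\ell_\mu$ as $\sqrt2\phi(g^\ell_\mu)\in L^2$, and $f$ as the GP with kernel $K_L$.

### 2.2 The joint limit

Define the pooled energy of one channel, and its accumulated variogram:

$$
Q_\ell(X)=\sum_\mu p_\mu\,\phi(g^\ell_\mu(X))^2,\qquad
\Gamma(X,X')=\sum_{\ell=1}^\infty\mathbb E\big(Q_\ell(X)-Q_\ell(X')\big)^2. \tag{3}
$$

Each $Q_\ell$ has mean $1/2$ on $\mathbb S$, and the series converges (Section 3.1). Fix a reference image $X_0$. The *pooled GP* $\eta$ is the centred GP with $\eta(X_0)=0$ and $\mathbb E(\eta(X)-\eta(X'))^2=\Gamma(X,X')$. Its covariance

$$
k(X,X')=\tfrac12\big(\Gamma(X,X_0)+\Gamma(X',X_0)-\Gamma(X,X')\big)
$$

is the *pooled kernel*. Below, ratios with a vanishing denominator are set to zero.

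**Theorem 1.** *Let $C,L\to\infty$ with $L=o(C^{3/2})$ and $C/L^2\to\gamma\in[0,\infty)$. Jointly over any finite set of images $X\in\mathbb S$,*

$$
\frac{\big(f(X_0),\ \sqrt C\,(f(X)-f(X_0))\big)}{\|h^L(X_0)\|}\ \Rightarrow\
\Big(Z,\ Z\eta(X)+3\pi\sqrt{\gamma/2}\,\big(\xi(X)-\xi(X_0)\big)\Big),
$$

*where $Z$ and the $\xi(X)$ are independent standard Gaussians, independent of $\eta$. In particular, if $\gamma=0$,*

$$
\sqrt C\left(\frac{f(X)}{f(X_0)}-1\right)\Rightarrow\eta(X).
$$

### 2.3 Argument for GP behaviour

For images $X\ne X'$, write $h^\ell,h'^\ell$ for their representations and set

$$
S_\ell=\|h^\ell\|\,\|h'^\ell\|,\qquad V_\ell=1-\langle h^\ell,h'^\ell\rangle/S_\ell,\qquad R_\ell=\|h^\ell\|-\|h'^\ell\|.
$$

The distance between the representations splits into a length part and a direction part:

$$
\|h^L-h'^L\|^2=R_L^2+2S_LV_L. \tag{4}
$$

Let $\alpha(t)=t-\frac32\log t$ for $t>\frac32$. Define $v_L$ and $B$ by

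$$
\alpha\Big(\frac{3\pi}{\sqrt{2v_L}}\Big)=L,\qquad
B(X,X')=\lim_{\ell\to\infty}\Big[\alpha\Big(\frac{3\pi}{\sqrt{2-2K_\ell(X,X')}}\Big)-\ell\Big]. \tag{5}
$$

Thus $v_L\sim9\pi^2/(2L^2)$ does not depend on the images, and $B$ depends only on the ConvNet kernel. Put $\varepsilon=C^{-1/2}\log C$, with $\varepsilon=0$ if $C=\infty$. Throughout, $c$ denotes positive constants that depend only on the architecture. The Appendix proves the next two lemmas.

**Lemma 1 (directions).** *Let $C$ be sufficiently large or infinite.*

*(a) $\mathbb E[S_\ell V_\ell]\le c\ell^{-2}$ for all $\ell\ge1$.*

*(b) There are decreasing events $G_\ell$, determined by the first $\ell$ layers, on which $S_\ell>0$, such that $\mathbb P(G_\ell^c)\le c\ell e^{-(\log C)^2/c}$ and $\mathbb E[V_\ell;G_\ell]\le c(\ell^{-2}+C^{-2})$.*

*(c) The limit $B$ exists. It is bounded when $\|X-X'\|$ is bounded below, and tends to $+\infty$ as $\|X-X'\|\to0$. If $L\to\infty$ with $L\le C^{3/5}$, then $S_L\to1$ in probability, and $W=S_LV_L/v_L-1$ satisfies*

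$$
\mathbb EW=-2B/L+o(1/L)+O(L\varepsilon^2),\qquad \mathbb EW^2=O(L^{-2}+L\varepsilon^2).
$$

**Lemma 2 (lengths).** *Let $C,L\to\infty$.*

*(a) $C\,\mathbb ER_L^2\to\Gamma(X,X')$, with no condition on the rates.*

*(b) If $L=o(C^{3/2})$, then $\sqrt C\log\big(\|h^L(X)\|/\|h^L(X_0)\|\big)\Rightarrow\eta(X)$, jointly over finitely many images.*

*(c) If $L\le C^{3/5}$, then $\mathbb ER_L^4=O(C^{-2})$.*

*Proof of Theorem 1.* Write $f(X)=\|h^L(X)\|Z(X)$. Given the hidden layers, $Z(\cdot)$ is centred Gaussian with unit variances and covariances $1-V_L$. We have

$$
\frac{f(X)-f(X_0)}{\|h^L(X_0)\|}=\Big(\frac{\|h^L(X)\|}{\|h^L(X_0)\|}-1\Big)Z(X)+\big(Z(X)-Z(X_0)\big).
$$

For every pair of distinct images, $CV_L\to9\pi^2\gamma/2$ in probability. This follows from Lemma 1(b) if $\gamma=0$ and from Lemma 1(c) if $\gamma>0$. Hence the conditional covariance of $\big(Z(X_0),\sqrt C(Z(X)-Z(X_0))\big)$ converges in probability to the covariance of $\big(Z,3\pi\sqrt{\gamma/2}(\xi(X)-\xi(X_0))\big)$. As this limit is deterministic, the vector is asymptotically independent of the hidden layers. Lemma 2(b) completes the proof. ∎

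## 3 The pooled kernel

### 3.1 Computing the kernel

Let $\theta_{\mu\nu}$ be the angle between $g^\ell_\mu(X)$ and $g^\ell_\nu(X')$ in $L^2$. The second-order arc-cosine formula of Cho and Saul (2009) gives

$$
\mathbb E[Q_\ell(X)Q_\ell(X')]=\sum_{\mu,\nu}\frac{p_\mu p_\nu}{2\pi}K^\ell_{\mu\mu}(X,X)K^\ell_{\nu\nu}(X',X')
\Big(3\sin\theta_{\mu\nu}\cos\theta_{\mu\nu}+(\pi-\theta_{\mu\nu})(1+2\cos^2\theta_{\mu\nu})\Big).
$$

So $\Gamma$ uses the off-diagonal entries of (2), which the ConvNet kernel discards and which record weight sharing.

Since $|\phi(x)^2-\phi(y)^2|\le|x-y|(|x|+|y|)$, term $\ell+1$ of (3) is at most $cV_\ell$, evaluated at $C=\infty$. There $V_\ell$ is nonincreasing (Section 7.1) and at most $c\ell^{-2}$. Truncating after $n$ layers therefore costs at most $c/n$, and

$$
\Gamma(X,X')\le c\sum_{\ell\ge1}\min(V_0,\ell^{-2})\le c\|X-X'\|.
$$

In particular, $k$ is continuous.

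### 3.2 Invariance and universality

**Theorem 2.** *For a circular CNN, $\Gamma(X,X')=0$ if and only if $X'$ is a translate of $X$. Moreover, the constants and the functions $k(\cdot,X)$ span a dense subspace of the continuous translation-invariant functions on $\mathbb S$.*

*For the corresponding LCN, $\Gamma(X,X')>0$ whenever $X\neq X'$, and the span is dense in all continuous functions.*

*Proof.* In a circular CNN, let $(\tau X)_\mu=X_{\mu+\tau}$. Induction in (2) gives $g^\ell_\mu(\tau X)=g^\ell_{\mu+\tau}(X)$ almost surely. Thus $Q_\ell(\tau X)=Q_\ell(X)$, and $\Gamma$ and $k$ are invariant in each argument.

Let $\mathfrak m$ be a finite signed measure on $\mathbb S$ with total mass zero and $\operatorname{Var}\int\eta\,d\mathfrak m=0$. We claim that its average $\bar{\mathfrak m}$ over translations vanishes for the CNN, and that $\mathfrak m$ itself vanishes for the LCN. The density statements then follow from the Hahn–Banach and Riesz theorems. The statements about $\Gamma$ follow by taking $\mathfrak m=\delta_X-\delta_{X'}$.

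Fix $\ell\ge\max(2,|\Lambda|)$, so that $P^\ell$ has positive entries. Centred Gaussian pairs satisfy $\mathbb E(\phi(z)-\phi(z'))^2\ge\frac14\mathbb E(z-z')^2$, by (9) and (10) below. Hence, for images of any norm,

$$
\mathbb E\big(g^\ell_\mu(X)-g^\ell_\mu(X')\big)^2\ge2^{1-\ell}\sum_\nu(P^\ell)_{\mu\nu}|X_\nu-X'_\nu|^2.
$$

As $g^\ell_\mu$ is positively homogeneous, $\Phi_\mu(X)=g^\ell_\mu(X)/|g^\ell_\mu(X)|_{L^2}$ is a continuous injection of $\mathbb S$ into the unit sphere of $L^2$. Let $\mathfrak m^*$ be the image of $p_\mu K^\ell_{\mu\mu}(X,X)\,\mathfrak m(dX)$ under $(\mu,X)\mapsto\Phi_\mu(X)$. Expanding $\phi^2$ in Hermite polynomials gives

$$
0=\operatorname{Var}\int Q_\ell\,d\mathfrak m=\sum_{j\ge1}\frac{b_j^2}{j!}\Big|\int x^{\otimes j}\,\mathfrak m^*(dx)\Big|^2,\qquad b_j=\mathbb E[\phi(Z)^2\mathrm{He}_j(Z)].
$$

Integration by parts gives $b_1>0$ and $b_j=2\mathrm{He}_{j-3}(0)/\sqrt{2\pi}\ne0$ for odd $j\ge3$. So all odd moments of the compactly supported measure $\mathfrak m^*$ vanish. By Stone–Weierstrass, $\mathfrak m^*$ equals its reflection through the origin.

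However, $K^\ell_{\mu\nu}\ge0$ for $\ell\ge2$, so the support of $\mathfrak m^*$ is disjoint from its reflection. Therefore $\mathfrak m^*=0$.

For the CNN, $\mathfrak m^*$ is the image of $K^\ell_{00}(X,X)\,\bar{\mathfrak m}(dX)$ under the injection $\Phi_0$, so $\bar{\mathfrak m}=0$. For the LCN, different positions give orthogonal vectors. Then $(\mu,X)\mapsto\Phi_\mu(X)$ is injective, so $\mathfrak m=0$. ∎

The invariance is visible without rescaling. For a circular CNN, if $\gamma=0$ in Theorem 1 and $X'$ is not a translate of $X$, then

$$
\frac{|f(X)-f(\tau X)|}{|f(X)-f(X')|}\to0\quad\text{in probability.}
$$

### 3.3 Covariance of the finite network

Garriga-Alonso et al. (2019) noticed, in experiments on residual networks, that second moments approach their limits with fewer channels than distributions do. For the networks (1), we can identify the error in every joint limit, even when $L\gg C$.

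**Theorem 3.** *We have $\mathbb Ef(X)^2=1$. For $X\ne X'$, as $C,L\to\infty$ at arbitrary rates,*

$$
\mathbb E[f(X)f(X')]=1-v_L+\frac{9\pi^2B(X,X')}{L^3}-\frac{\Gamma(X,X')}{2C}+o\Big(\frac1{L^3}+\frac1C\Big).
$$

*The same formula with $C=\infty$ holds for $K_L(X,X')$.*

*Proof.* Each layer preserves $\mathbb E\|h^\ell\|^2$. By (4), the covariance is $1-\frac12\mathbb ER_L^2-\mathbb E[S_LV_L]$, and Lemma 2(a) handles $R_L$.

If $L>C^{3/5}$, then $v_L$, $L^{-3}$ and $\mathbb E[S_LV_L]$ are all $o(1/C)$, by Lemma 1(a). Otherwise use Lemma 1(c) together with

$$
L\varepsilon^2=o(\delta),\qquad \delta:=1/L+L^2/C. \tag{6}
$$

To check (6), note that $L\varepsilon^2\le L^2/(C\log C)$ if $L\ge\log^3C$, while $L^2\varepsilon^2\le\log^8C/C$ otherwise. ∎

The ConvNet kernel is thus accurate in absolute terms. Nevertheless, when $C\ll L^3$, its error exceeds the part of it that distinguishes one pair of distinct images from another.

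## 4 Bayesian prediction

We now turn to the exact posterior of the finite network. Like Garriga-Alonso et al. (2019), we treat classification as regression. Since $f$ is nearly constant at large depth, we add a free bias and rescale $f$ to a function $F$ whose differences are of order one. The model is

$$
y_n=b+F(X_n)+\mathcal N(0,\sigma^2),\qquad n=1,\dots,N,
$$

with independent noise, $\sigma>0$, and a flat prior on $b$. The training images and the test image $X_*$ are fixed and distinct.

Let $\bar y$ be the mean label and $\hat y$ the posterior mean of $b+F(X_*)$. For a symmetric function $\Psi$ of two images, taken to be zero on the diagonal, define the score

$$
\mathcal S_\Psi=\sum_n(y_n-\bar y)\Big(\frac1N\sum_{n'}\Psi(X_{n'},X_n)-\Psi(X_*,X_n)\Big).
$$

For balanced labels $\pm1$, the sign of $\mathcal S_\Gamma$ selects the class whose mean is nearer to $X_*$ in the feature space of $k$.

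**Theorem 4.**

*(a) In the setting of Theorem 1, let $F=\sqrt Cf/\|h^L(X_0)\|$. The posterior law of $b+F(X_*)$ converges weakly to the one obtained from the prior $F=Z\eta+3\pi\sqrt{\gamma/2}\,\xi$. If $\gamma=0$ and instead $F=\sqrt Cf/f(X_0)$, it converges to the one obtained from the GP prior $F=\eta$.*

*(b) Let $L\to\infty$ and $C/L^2\to\infty$, allowing $C=\infty$, and let $F=f/\sqrt{v_L}$. Then*

$$
(1+\sigma^2)(\hat y-\bar y)=\frac{L^2}{9\pi^2C}\,\mathcal S_\Gamma-\frac2L\,\mathcal S_B+o\Big(\frac{L^2}C+\frac1L\Big). \tag{7}
$$

*Proof.* Let $\mathbf F$ be the vector of training outputs, $\bar F$ its mean, $\Pi$ the centring projection, and $\tilde y=\Pi y$. Integrating out $b$ leaves the likelihood $\exp(-|\tilde y-\Pi\mathbf F|^2/2\sigma^2)$. Given $F$ and the data, $b+F(X_*)$ is Gaussian with mean $\bar y+F(X_*)-\bar F$ and variance $\sigma^2/N$. Both expressions involve only differences of $F$, and the likelihood is positive, bounded and continuous. So (a) follows from Theorem 1.

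For (b), condition on the hidden layers. By (4), half the variance of $F(X)-F(X')$ is $1+\Delta(X,X')$, where $\Delta=R_L^2/(2v_L)+W$. Lemmas 1(c), 2(a) and 2(c), with (6), give

$$
\mathbb E\Delta=\frac{L^2\Gamma}{9\pi^2C}-\frac{2B}L+o(\delta),\qquad \mathbb E\Delta^2=O\Big(\frac{L^4}{C^2}+\frac1{L^2}+L\varepsilon^2\Big)=o(\delta). \tag{8}
$$

Let $|\Delta|$ be the maximum absolute value over pairs of distinct images. Let $\Sigma$ be the conditional covariance of $\Pi\mathbf F$, and $\mathbf c$ its conditional covariance with $F(X_*)-\bar F$. Both are affine in $\Delta$, and direct calculation gives

$$
\Sigma=\Pi+O(|\Delta|),\qquad \mathbf c=O(|\Delta|),\qquad \mathbf c^\top\tilde y=\mathcal S_\Delta.
$$

Gaussian integration gives

$$
\hat y-\bar y=\frac{\mathbb E\big[\mathcal Z(\Sigma)\,\mathbf c^\top(\Sigma+\sigma^2I)^{-1}\tilde y\big]}{\mathbb E\,\mathcal Z(\Sigma)},\qquad
\mathcal Z(\Sigma)=\frac{\exp\big(-\frac12\tilde y^\top(\Sigma+\sigma^2I)^{-1}\tilde y\big)}{\det(I+\Sigma/\sigma^2)^{1/2}}.
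$$

Since $\sigma>0$, both $\mathcal Z(\Sigma)$ and $\mathcal Z(\Sigma)(\Sigma+\sigma^2I)^{-1}\tilde y$ are Lipschitz on the positive semidefinite cone. The numerator is therefore $\mathcal Z(\Pi)\mathcal S_{\mathbb E\Delta}/(1+\sigma^2)+O(\mathbb E|\Delta|^2)$, and the denominator tends to $\mathcal Z(\Pi)$. Now apply (8). ∎

In (b), $\hat y-\bar y$ is small, as it is for the deep ConvNet GP itself, but classification uses only its sign. For $C\gg L^3$ its leading term is that of the ConvNet GP. For $C\ll L^3$ its leading term is a multiple of $\mathcal S_\Gamma$, which in a circular CNN is unchanged by translating any of the images.

**The threshold is attained.** In a circular CNN, take two training images with $y_1=1$ and $y_2=-1$. Let $X_*\ne X_1$ be a translate of $X_1$, and let $X_2$ be close to $X_*$ without being a translate of it. Theorem 2 gives $\mathcal S_\Gamma=\Gamma(X_*,X_2)>0$. If $X_2$ is close enough, Lemma 1(c) gives $\mathcal S_B=B(X_*,X_2)-B(X_*,X_1)>0$. By (7), the decision changes at

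$$
C\sim\frac{\mathcal S_\Gamma}{18\pi^2\mathcal S_B}\,L^3 .
$$

Within the range of (b), a narrower network recognises the translate, and a wider one chooses the image that is closer pixel by pixel.

## 5 Related work

Garriga-Alonso et al. (2019) and Novak et al. (2019) derived (2). Agazzi et al. (2026) prove convergence rates for tensor programs, Bassetti et al. (2026) prove large deviations for CNNs, and Nica and Ortmann (2026) give higher-order approximations for dense networks. These results hold the depth fixed.

Naveh et al. (2021) and Aiudi et al. (2025) showed, by methods of statistical physics, that finite-width effects depend on weight sharing. The observation that $1/C$ terms can detect sharing is therefore not new. Our contribution is to control those terms uniformly in depth, identify the part that survives, and show when it dominates the prior and the posterior.

Hanin and Rolnick (2018) used the martingale property of squared lengths, and Hanin and Nica (2020) found log-normal limits when depth is proportional to width. For dense networks, Hayou et al. (2019) obtained $1-K_L\sim9\pi^2/(2L^2)$, and Jakub and Nica (2024) and Li and Nica (2024) studied angles at finite width. Lemma 1 builds on this picture, and $\alpha$ is the classical approximate Fatou coordinate of a parabolic fixed point. The pooled GP comes from *ratios* of lengths, which angles do not record. Li et al. (2022) avoid degeneracy in another way, by making the activation nearly linear.

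Xiao et al. (2020) expanded infinite-width predictors at large depth. The $\mathcal S_B$ term of (7) is an expansion of that kind.

Van der Wilk et al. (2017) designed GPs that compare all pairs of patches, and each term of (3) has this form. Saxe et al. (2011) noted the invariance of random filters followed by an explicit square-pooling layer. Here that operation arises without being part of the architecture. Finally, the passage from prior to posterior in Theorem 4(a) follows Hron et al. (2020).

## 6 Conclusions and future work

A deep CNN with a moderate number of channels does admit a GP description that retains weight sharing and, with circular padding, translation invariance. Its kernel is built from the covariances that the infinite-channel limit discards. That limit describes the network's Bayesian decisions in general only when $C\gg L^3$.

The results fix the image size and the data set, and assume stride one and no hidden biases. Theorem 4 uses a free output bias and a rescaled output. We do not claim that the exponent $3/2$ in Theorem 1 is optimal. Residual networks, and images or data sets that grow with depth, are natural next cases.

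## 7 Appendix

### 7.1 One layer

Fix two images and condition on the first $\ell$ layers, writing $\mathbb E_\ell$ for the conditional expectation. Assume $S_\ell>0$ and $V=V_\ell>0$. Let $u=h^\ell/\|h^\ell\|$, define $u'$ likewise, and set

$$
n_\mu=|u_\mu|^2,\qquad n'_\mu=|u'_\mu|^2,\qquad e_\mu=\tfrac12|u_\mu-u'_\mu|^2.
$$

Then $p\cdot n=p\cdot n'=1$, $p\cdot e=V$ and $|n-n'|\le c\sqrt V$.

The normalised pre-activations $z_i=a_i^{\ell+1}/\|h^\ell\|$ and $z_i'=a_i'^{\ell+1}/\|h'^\ell\|$ form i.i.d. centred Gaussian pairs. At position $\mu$ their variances are $(Pn)_\mu$ and $(Pn')_\mu$, and $\frac12\mathbb E_\ell(z_{i\mu}-z'_{i\mu})^2=(Pe)_\mu$. Let $s_\mu=\sqrt{(Pn)_\mu(Pn')_\mu}$, and let $1-d_\mu$ be their correlation, with $d_\mu=0$ if $s_\mu=0$.

Define $\psi(1-\cos\theta)=(\sin\theta-\theta\cos\theta)/\pi$ for $\theta\in[0,\pi]$. Then $\psi'=\theta/\pi$, so $\psi$ is convex, with $\psi(0)=0$ and $\psi(2)=1$. With $\kappa=2\sqrt2/(3\pi)$, it follows that

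$$
\kappa d^{3/2}\le\psi(d)\le d/2,\qquad \psi(d)=\kappa d^{3/2}(1+O(d)).
$$

Putting $j_\mu=s_\mu\psi(d_\mu)$, we have

$$
(Pe)_\mu=s_\mu d_\mu+\tfrac12\Big(\sqrt{(Pn)_\mu}-\sqrt{(Pn')_\mu}\Big)^2,\qquad 0\le j_\mu\le\tfrac12(Pe)_\mu. \tag{9}
$$

Consider the channel averages $\hat n_\mu=\frac2C\sum_i\phi(z_{i\mu})^2$, its analogue $\hat n'_\mu$, and $\hat e_\mu=\frac1C\sum_i(\phi(z_{i\mu})-\phi(z'_{i\mu}))^2$. The first-order arc-cosine formula (Cho and Saul, 2009) reads $2\mathbb E_\ell[\phi(z_{i\mu})\phi(z'_{i\mu})]=s_\mu(1-d_\mu)+j_\mu$. Hence

$$
\mathbb E_\ell\hat n=Pn,\qquad \mathbb E_\ell\hat n'=Pn',\qquad \mathbb E_\ell\hat e=Pe-j. \tag{10}
$$

Let $A=p\cdot\hat n=\|h^{\ell+1}\|^2/\|h^\ell\|^2$, $A'=p\cdot\hat n'$, $T=p\cdot\hat e$ and $J=p\cdot j\le V/2$. Then $\mathbb E_\ell A=\mathbb E_\ell A'=1$ and $\mathbb E_\ell T=V-J$. By (4),

$$
\sqrt{AA'}\,V_{\ell+1}=T-\tfrac12(\sqrt A-\sqrt{A'})^2. \tag{11}
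$$

Call the step *good* if, for every $\mu$, the averages $\hat n_\mu$, $\hat n'_\mu$, $\hat e_\mu$ and $\hat n_\mu-\hat n'_\mu$ differ from their means by at most $\varepsilon$ times the respective scales

$$
(Pn)_\mu,\qquad (Pn')_\mu,\qquad V,\qquad \sqrt V.
$$

The summands have sub-exponential norm at most $c$ times these scales, because $\phi$ is 1-Lipschitz and $|\phi(x)^2-\phi(y)^2|\le|x-y|(|x|+|y|)$. By Bernstein's inequality, a step is bad with conditional probability at most $ce^{-(\log C)^2/c}$. Let $G_\ell$ be the event that the first $\ell$ steps are good. When $C=\infty$, averages equal their means, all steps are good, and $V_{\ell+1}=V-J$.

The same bounds show that

$$
\omega=|A-1|+|A'-1|+\frac{|A-A'|}{\sqrt V}+\frac{|T-(V-J)|}V
$$

satisfies $\mathbb E_\ell\omega^k=O(C^{-k/2})$ for each fixed $k$, and that $\omega\le c\varepsilon$ on a good step. On a good step, expanding (11) gives

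$$
V_{\ell+1}=(V-J)\big(1+\zeta_\ell+O(\omega^2)\big),\qquad \zeta_\ell=\frac T{V-J}-\frac{A+A'}2. \tag{12}
$$

In particular $V_{\ell+1}\ge V/4$ for large $C$. Since $\mathbb E_\ell\zeta_\ell=0$ and $|\zeta_\ell|\le c\omega$, Cauchy–Schwarz on the bad event gives $\mathbb E_\ell[\zeta_\ell;\text{good}]=O(1/C)$.

Finally, on a good step $A,A'=1+O(\varepsilon)$ and $A-A'=O(\varepsilon\sqrt V)$. After renormalising, the new profiles are therefore

$$
\begin{aligned}
n^+&=Pn+O(\varepsilon),&\qquad n'^+&=Pn'+O(\varepsilon),\\
e^+&=Pe-j+O(\varepsilon V),&\qquad n^+-n'^+&=P(n-n')+O(\varepsilon\sqrt V).
\end{aligned} \tag{13}
$$

All constants in this subsection are independent of the images and of $\ell$.

### 7.2 Decay of angles: proof of Lemma 1(a) and (b)

Let $m=|\Lambda|$. We first show that, after any $m$ consecutive good steps,

$$
\min_\mu\min(n_\mu,n'_\mu)\ge1/c,\qquad V^{3/2}/c\le J\le cV^{3/2}. \tag{14}
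$$

A good step has $n^+\ge\frac12Pn$, and $P^m$ has positive entries. This gives the first bound. Then (9) gives $d_\mu\le cV$, and hence the upper bound on $J$.

For the lower bound, let $d_*=\max_\mu d_\mu$ and $\rho_\mu=\sqrt{(Pn)_\mu/(Pn')_\mu}$. Expanding the square shows that

$$
\sum_\nu P_{\mu\nu}|u_\nu-\rho_\mu u'_\nu|^2=2(Pn)_\mu d_\mu .
$$

Thus $|u_\nu-\rho_\mu u'_\nu|\le c\sqrt{d_*}$ whenever $P_{\mu\nu}>0$, and in particular for $\mu=\nu$. Since $|u'_\nu|$ is bounded below, $|\rho_\mu-\rho_\nu|\le c\sqrt{d_*}$ whenever $P_{\mu\nu}>0$. By irreducibility this extends to all pairs.

Also $p\cdot Pn=p\cdot Pn'$, so $\min\rho\le1\le\max\rho$. Hence $|\rho_\nu-1|\le c\sqrt{d_*}$ and $|u_\nu-u'_\nu|\le c\sqrt{d_*}$ for all $\nu$. So $V\le cd_*$, while $J\ge d_*^{3/2}/c$. This proves (14).

**Part (b).** The probability bound is a union bound. Let $x_\ell=\mathbb E[V_\ell;G_\ell]$. For $\ell\ge m$, equations (12) and (14) and Jensen's inequality give

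$$
x_{\ell+1}\le(1+c/C)\,x_\ell-x_\ell^{3/2}/c.
$$

With this value of $c$, put $x_*=4c^4/C^2$. While $x_\ell\ge x_*$, we have $x_{\ell+1}\le x_\ell-x_\ell^{3/2}/(2c)$, so $x_\ell^{-1/2}$ increases by at least $1/(4c)$ per step. Once $x_\ell<x_*$, it never exceeds $2x_*$. This proves (b).

**Part (a).** Let $w_\ell=\mathbb E[S_\ell V_\ell]$. If $S_\ell V_\ell$ vanishes, it stays zero. By (11), $w_{\ell+1}\le w_\ell-\mathbb E[S_\ell J_\ell]$.

From any state with $S_\ell V_\ell>0$, the next $m$ steps are all good with probability at least $1/2$. In that case $S_{\ell+m}\ge2^{-m}S_\ell$, $V_{\ell+m}\ge4^{-m}V_\ell$, and (14) applies. Using $\mathbb ES_\ell\le1$ and Hölder's inequality,

$$
w_{\ell+m+1}\le w_\ell-\mathbb E[S_\ell V_\ell^{3/2}]/c\le w_\ell-w_\ell^{3/2}/c.
$$

So the nondecreasing sequence $w_\ell^{-1/2}$ gains a fixed amount every $m+1$ steps. ∎

### 7.3 Expansion of angles: proof of Lemma 1(c)

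Assume $L\le C^{3/5}$, so that $L\varepsilon^2\to0$.

**Step 1: the order of $V_\ell$.** The variables $\tilde\zeta_\ell=\zeta_\ell1_{G_{\ell+1}}-\mathbb E_\ell[\zeta_\ell1_{G_{\ell+1}}]$ are martingale differences bounded by $c\varepsilon$. Let $G$ be the event that $G_L$ holds and all their partial sums up to time $L$ lie in $[-1,1]$. By Azuma's maximal inequality, $\mathbb P(G^c)$ decays faster than any power of $C$. On $G$, equation (12) becomes

$$
V_{\ell+1}=(V_\ell-J_\ell)\exp\big(\tilde\zeta_\ell+O(\varepsilon^2)\big). \tag{15}
$$

Therefore $V_\ell$ is within a constant factor of $\tilde V_\ell=V_0\prod_{k<\ell}(1-J_k/V_k)$. By (14) and $J\le V/2$, the increments of $\tilde V_\ell^{-1/2}$ lie between two positive constants for $\ell\ge m$. Hence, on $G$,

$$
c'(1+\ell)^{-2}\le V_\ell\le c(1+\ell)^{-2}\qquad(\ell\le L), \tag{16}
$$

where only $c'>0$ depends on the images.

**Step 2: the spatial profiles equilibrate.** The four vectors

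$$
n-r,\qquad n'-r,\qquad e/V-r,\qquad (n-n')/\sqrt V
$$

are bounded and lie in $\{x:p\cdot x=0\}$. On this subspace $P$ has spectral radius below one, so it is a strict contraction in some norm. For $\ell\ge m$, equations (12)–(14) show that each vector evolves on $G$ as $x^+=Px+O(\varepsilon+\sqrt{V_\ell})$. By (16), the largest of their norms satisfies $\chi_\ell\le c(1/\ell+\varepsilon)$.

**Step 3: first-order profile errors cancel.** The square in (9) is $O(\chi_\ell^2V)$, and $s_\mu$ equals $\frac12(Pn+Pn')_\mu$ minus half that square. So we may write

$$
s_\mu=r_\mu+\beta_\mu,\qquad s_\mu d_\mu/V=r_\mu+\beta'_\mu,
$$

where $\beta,\beta'=O(\chi_\ell)$ but $p\cdot\beta$ and $p\cdot\beta'$ are $O(\chi_\ell^2)$. Taylor expansion gives

$$
J=\kappa V^{3/2}(1+O(V))\sum_\mu p_\mu\frac{(r_\mu+\beta'_\mu)^{3/2}}{(r_\mu+\beta_\mu)^{1/2}}=\kappa V^{3/2}\big(1+O(\ell^{-2}+\varepsilon^2)\big).
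$$

**Step 4: linearising the recursion.** Let $t_\ell=3\pi/\sqrt{2V_\ell}$, so that $\kappa\sqrt{V_\ell}=2/t_\ell$. By Step 3,

$$
t_\ell^+:=t_\ell(1-J_\ell/V_\ell)^{-1/2}=t_\ell+1+\frac3{2t_\ell}+O(\ell^{-2}+\varepsilon^2),
$$

and therefore $\alpha(t_\ell^+)=\alpha(t_\ell)+1+O(\ell^{-2}+\varepsilon^2)$. These errors are uniform in the images.

When $C=\infty$ we have $t_{\ell+1}=t_\ell^+$. So $B$ exists and $\alpha(t_\ell)=\ell+B+O(1/\ell)$ for $\ell\ge m$, uniformly in the images. Since $t_0\le t_m\le2^{m/2}t_0$ and $t_0=3\pi/\|X-X'\|$, the stated properties of $B$ follow.

For finite $C$, equations (15) and (16) give, on $G$,

$$
\alpha(t_{\ell+1})=\alpha(t_\ell)+1-\tfrac12\big(t_\ell^+-\tfrac32\big)\tilde\zeta_\ell+O(\ell^{-2}+\ell\varepsilon^2).
$$

The coefficient of $\tilde\zeta_\ell$ is determined by the first $\ell$ layers and is $O(\ell)$ on $G$. Truncating it at that bound changes nothing on $G$. The truncated terms, for $m\le\ell<L$, sum to a martingale $\Xi_L$ with $\mathbb E\Xi_L=0$ and $\mathbb E\Xi_L^2=O(L^3\varepsilon^2)$.

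For fixed $k$, equation (13) and the continuity of $j$ as a function of $(n,n',e)$ show that $t_k$ converges to its infinite-channel value, uniformly on $G$. Also $\Xi_k=O(k^2\varepsilon)$. Sum the recursion from $k$ to $L$, take the limit, and then let $k\to\infty$. Uniformly on $G$, this gives

$$
\alpha(t_L)=L+B+\Xi_L+o(1)+O(L^2\varepsilon^2). \tag{17}
$$

**Step 5: moments.** Extend the definition of $v_x$ in (5) to real $x$. Then $V_L=v_{\alpha(t_L)}$, $v'_x/v_x\sim-2/x$ and $v''_x=O(x^{-4})$. On $G$, $\alpha(t_L)$ is of order $L$, by (16). So $W_0=V_L/v_L-1$ is bounded on $G$, and Taylor's theorem with (17) gives

$$
\mathbb E[W_0;G]=-2B/L+o(1/L)+O(L\varepsilon^2),\qquad \mathbb E[W_0^2;G]=O(L^{-2}+L\varepsilon^2).
$$

Here $\mathbb E[\Xi_L;G]=-\mathbb E[\Xi_L;G^c]$ is negligible by Cauchy–Schwarz.

Since $\mathbb E_\ell A=1$ and $\mathbb E_\ell A^2,\mathbb E_\ell A^4\le1+c/C$,

$$
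\mathbb E(\|h^L\|^2-1)^2=O(L/C),\qquad \mathbb E\|h^L\|^8=O(1). \tag{18}
$$

Consequently $\mathbb E(S_L-1)^2$ and $1-\mathbb ES_L=\frac12\mathbb ER_L^2$ are both $O(L/C)$. Writing $W=W_0+(S_L-1)+(S_L-1)W_0$ transfers the two estimates to $W$ on $G$. Off $G$ we have $|W|\le1+cL^2S_L$, which contributes negligibly by (18). ∎

### 7.4 Lengths: proof of Lemma 2

For fixed $\ell$, the conditional covariance of the normalised pre-activations, over all positions and finitely many images, converges in probability to $K^{\ell+1}$. This follows by induction from the law of large numbers and the continuity of (2). Note also that

$$
\frac{A-1}2=\frac1C\sum_{i=1}^C\Big(\sum_\mu p_\mu\phi(z_{i\mu})^2-\frac12\Big). \tag{19}
$$

**Part (a).** Since $2-2\mathbb E_\ell\sqrt{AA'}=\mathbb E_\ell(\sqrt A-\sqrt{A'})^2$, telescoping gives

$$
C\,\mathbb ER_L^2=C(2-2\mathbb ES_L)=\sum_{\ell<L}\mathbb E\big[S_\ell\,C\,\mathbb E_\ell(\sqrt A-\sqrt{A'})^2\big].
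$$

On a good step the square equals $\frac14(A-A')^2(1+O(\varepsilon))$. On a bad step it is at most $2T$, by (11), and $\mathbb E_\ell T^2\le cV_\ell^2$. So $C\,\mathbb E_\ell(\sqrt A-\sqrt{A'})^2$ is at most $cV_\ell$, and it differs from $\frac C4\mathbb E_\ell(A-A')^2$ by a uniform $o(1)$.

For fixed $\ell$, equations (18) and (19) now show that term $\ell$ tends to $\mathbb E(Q_{\ell+1}(X)-Q_{\ell+1}(X'))^2$. By Lemma 1(a) it is at most $c(1+\ell)^{-2}$. Dominated convergence proves (a).

**Part (b).** Take $X'=X_0$. On $G_L$, whose probability tends to one,

$$
Y:=\log\frac{\|h^L\|}{\|h'^L\|}=\frac12\sum_{\ell<L}(\log A_\ell-\log A'_\ell)=\sum_{\ell<L}\Big(\frac{A_\ell-A'_\ell}2+O\big(\omega_\ell^2\sqrt{V_\ell}\big)\Big)1_{G_\ell}. \tag{20}
$$

By Lemma 1(b), the sum of the error terms is bounded by a variable of mean at most $cC^{-1}(\log L+L/C)$. This is $o(C^{-1/2})$ because $L=o(C^{3/2})$.

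The main terms are martingale differences. The sum of those with $\ell\ge k$ has variance at most $cC^{-1}(1/k+L/C^2)$, again by Lemma 1(b).

For each fixed $\ell<k$, apply Lyapunov's central limit theorem conditionally to (19), jointly over the images. The conditional characteristic function of $\sqrt C(A_\ell-A_\ell')/2$ converges in probability to that of a centred Gaussian vector with the covariance of $Q_{\ell+1}(X)-Q_{\ell+1}(X_0)$. These limits are deterministic, so successive conditioning gives joint convergence of the first $k$ terms to independent Gaussian vectors. As $k\to\infty$, their sum converges in law to $\eta$. Together with the tail bound, this proves (b).

**Part (c).** Use (20) for the pair $X,X'$. On the event $G$ of Section 7.3, the errors total $O(\varepsilon^2\log L)=o(C^{-1/2})$. Inserting the indicator of $V_\ell\le c(1+\ell)^{-2}$ in each main term changes nothing on $G$. The terms are then martingale differences with $L^8$ norms at most $cC^{-1/2}(1+\ell)^{-1}$. The inequalities of Burkholder and Minkowski give $\mathbb E[Y^8;G]=O(C^{-4})$.

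Since $|R_L|\le|Y|\max(\|h^L\|,\|h'^L\|)$, Cauchy–Schwarz and (18) give $\mathbb E[R_L^4;G]=O(C^{-2})$. The contribution of $G^c$ is negligible, again by (18). ∎
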